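# Exactly Solvable Multiscale Tests of Qualitative Hypotheses

Claude

*Autonomous unpublished manuscript*

**Keywords and phrases:** cluster method, exact distribution, four-point inequality, Lévy's modulus of continuity, monotonicity, scan statistic.

**Abstract.** A multiscale test compares a local statistic with a threshold on every subinterval of $[0,1]$. Its critical values are customarily simulated. We show that Dümbgen and Spokoiny's tests of non-positivity and monotonicity, with constant and linear test signal respectively, are exactly solvable, as is their version of Lévy's modulus. On a grid with $m$ cells, level and power are given by a closed recursion of $O(m^3)$ convolutions in one or two variables, for arbitrary independent errors. In continuous time the recursion becomes a nonlinear boundary value problem for the heat equation or for Kolmogorov's equation. In the former case we prove a uniqueness theorem which determines the distributions of the modulus and of the Hölder seminorms of Brownian motion.

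## 1 Introduction

Consider the white noise model $dY(t)=f(t)\,dt+n^{-1/2}dW(t)$ on $[0,1]$, and write $X:=n^{1/2}Y$. We are interested in the hypotheses

$$H_\le:\ f\le 0,\qquad H_\uparrow:\ f\text{ is non-decreasing}.$$

Dümbgen and Spokoiny (1998; see also 2001) choose a test signal $\psi$ supported by $[-1,1]$ and reject for large values of

$$\widetilde T(X):=\sup_{0<h\le 1/2,\ h\le t\le 1-h} D(h)^{-1}\Big(h^{-1/2}\int\psi\Big(\frac{u-t}{h}\Big)dX(u)-(2\tau^2\log(1/h))^{1/2}\Big),$$

where $\tau^2:=\int\psi^2$ and $D(h):=(\log(e/h))^{-1/2}\log\log(e^e/h)$. They prove that this test is asymptotically optimal against contaminations of shape $\psi$. Their main probabilistic result implies finiteness of $\widetilde T(W)$ and of the modulus

$$S(W):=\sup_{0\le s<t\le1}\Big(\frac{(W(t)-W(s))^2}{t-s}-2\log\frac1{t-s}\Big)\Big/\log\log\frac{e^e}{t-s}.$$

The present paper asks whether the distributions of these variables can be determined exactly.

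Quantiles of such statistics are obtained in practice by simulation or from conservative bounds; see Frick, Munk and Sieling (2014), Walther and Perry (2022) and Köhne and Mies (2025). For scans without a scale correction there are limit theorems by Siegmund and Venkatraman (1995), Kabluchko and Wang (2014) and Sharpnack and Arias-Castro (2016). The classical exact results treat a single window length (Shepp 1971), or thresholds which are constant or affine in the length (Feller 1951, Taylor 1975). Closest to our aim is the recursion of Kuriki, Takahashi and Hara (2015) for counts. It exploits conditional independence, so its cost grows exponentially with the length of the longest window. The difficulty is that, with all windows present and a curved threshold, no fixed number of summaries of the past tells us whether the next observation causes rejection.

Nevertheless we find a closed equation in which an interval is represented only by its increment and, for $H_\uparrow$, one further integral. The reason is a four-point inequality. The local statistics satisfy it for every path, and the thresholds of $\widetilde T$ and $S$ satisfy its reverse. As a result the inclusion–exclusion terms attached to an interval cancel unless that interval is itself significant. To our knowledge this gives the first polynomial-time exact evaluation of multiscale tests of this kind, and the first closed equation for the law of $S(W)$.

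Two ingredients are borrowed. Inclusion–exclusion over overlapping forbidden patterns is the cluster method of Goulden and Jackson (1979). Recovering two unknown measures from one equation because their supports are disjoint is the Wiener–Hopf device of fluctuation theory (cf. Spitzer 1956).

Section 2 introduces the statistics and thresholds. The recursion is stated in Section 3, and its continuous version in Section 4. Section 5 discusses other models and the limits of the method. The proofs are collected in Section 6.

## 2 Definition of the tests

### 2.1 Local statistics

For a continuous function $X$ and $s<t$ let

$$Z_0(s,t):=X(t)-X(s),$$

$$Z_1(s,t):=\frac{2}{t-s}\int_s^tX(u)\,du-X(s)-X(t)=\int_s^t\frac{s+t-2u}{t-s}\,dX(u).$$

These correspond to the test signals $\psi(x)=1$ for $H_\le$ and $\psi(x)=-x$ for $H_\uparrow$, where $|x|\le1$. Up to a negative factor, $Z_1$ is the local least squares slope used by Hall and Heckman (2000). Throughout, $Z$ denotes one of $Z_0$, $|Z_0|$, $Z_1$.

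**Lemma 2.1** *For every continuous $X$ and $a<b<c<d$,*

$$Z(a,c)+Z(b,d)\ \le\ \max\big\{Z(a,d)+Z(b,c),\ Z(a,b)+Z(c,d)\big\}.\tag{2.1}$$

For $|Z_0|$ this is the familiar four-point property of tree metrics. For $Z_1$ it comes from an identity whose coefficients are cross-ratios.

### 2.2 Thresholds

Given real thresholds $G(s,t)$, we call the interval $[s,t]$ *significant* if $Z(s,t)>G(s,t)$. The test rejects if some interval is significant. Our requirement is that for $a<b<c<d$,

$$G(a,c)+G(b,d)\ \ge\ \max\big\{G(a,d)+G(b,c),\ G(a,b)+G(c,d)\big\}.\tag{2.2}$$

This condition was introduced by Kalmanson (1975) for the travelling salesman problem.

The events $\{\widetilde T>\kappa\}$ and $\{S>R\}$ are rejection regions of this form. Here $G(s,t)=g(t-s)$, where $g$ is given respectively by

$$\tilde g_\kappa(2h):=(2\tau^2h\log(1/h))^{1/2}+\kappa\,h^{1/2}D(h),$$

$$g_R(x):=\big(2x\log(1/x)+Rx\log\log(e^e/x)\big)^{1/2}.$$

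**Lemma 2.2** **(a)** *Let $g$ be continuous and concave on $]0,1]$ with $g'(x)+g'(1-x)\ge0$ almost everywhere. Then $G(s,t)=g(t-s)$ satisfies (2.2) on $[0,1]$.*

**(b)** *The assumptions of (a) hold for $\tilde g_\kappa$ if $\kappa\ge0$, and for $g_R$ if $R\ge4$. In the latter case $g_R$ is increasing.*

Part (a) includes all continuous concave functions which are non-decreasing or symmetric about $1/2$.

**Remark.** Part (b) covers all quantiles. By the integral test of Chung, Erdős and Sirao (1959), $g_R$ bounds all sufficiently short Brownian increments if and only if $R>5$. Thus $S(W)\ge5$ almost surely. Further, if a stationary Gaussian process has compactly supported covariance $1-c|t|+o(|t|)$ with $c>0$, its maximum over $[0,T]$ exceeds $(2\log(2T))^{1/2}$ with probability tending to one (Leadbetter, Lindgren and Rootzén 1983, Theorem 12.3.5). Applied at a single bandwidth $h\downarrow0$, this gives $\widetilde T(W)>0$ almost surely for both test signals.

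## 3 Exact level and power of the tests

Fix a grid $t_0<t_1<\dots<t_m$. In this section only intervals with endpoints in the grid are considered. We assume that $X$ is a continuous process whose pieces $(X(t)-X(t_{k-1}))_{t_{k-1}\le t\le t_k}$, $1\le k\le m$, are independent. One example is the white noise model with arbitrary $f$. Another is the linearly interpolated partial sum process of independent observations with arbitrary distributions.

We summarize the path on $[s,t]$ by

$$\xi(s,t):=\Big(t-s,\ X(t)-X(s),\ \int_s^t(u-s)\,dX(u)\Big).$$

At $\xi=(t,x,z)$ the local statistics are $Z_0=x$ and $Z_1=x-2z/t$. Moreover $\xi(r,t)=\xi(r,s)\circ\xi(s,t)$ for the group operation

$$(t,x,z)\circ(t',x',z'):=(t+t',\ x+x',\ z+z'+tx').$$

Let $*$ denote convolution of measures with respect to $\circ$. If $Z=Z_0$ or $Z=|Z_0|$, we drop the third coordinate, and $*$ is ordinary convolution.

Put $\xi_{ij}:=\xi(t_i,t_j)$ and $\mu_j:=\mathcal L(\xi_{j-1,j})$. Let $A_{ij}$ be the set of values of $\xi_{ij}$ for which $[t_i,t_j]$ is not significant. We want to compute the measures

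$$Q_{ij}(B):=\mathbb P\big\{\xi_{ij}\in B,\ \text{no subinterval of }[t_i,t_j]\text{ is significant}\big\}.$$

The total mass of $Q_{0m}$ is the acceptance probability of the test.

**Theorem 3.1** *Suppose that (2.2) holds on the grid. Then the measures $Q_{ij}$, together with auxiliary signed measures $C_{ij}$, are given by*

$$Q_{j-1,j}=C_{j-1,j}=1_{A_{j-1,j}}\,\mu_j$$

*and, for $j-i\ge2$,*

$$M_{ij}:=\sum_{i<k<j}C_{ik}*Q_{kj},\qquad Q_{ij}=1_{A_{ij}}M_{ij},\qquad C_{ij}=-1_{A_{ij}^c}M_{ij}.\tag{3.1}$$

Thus one forms a sum of convolutions and cuts it at the threshold. One part is the answer, and the other is the correction needed for longer intervals. In total $O(m^3)$ convolutions are required. If the grid is equidistant, the pieces are identically distributed and $G(s,t)=g(t-s)$, then everything depends on $j-i$ only, and $O(m^2)$ suffice.

As an illustration take simple random walk, $Z=|Z_0|$ and $G\equiv2$. We index by length, count paths, and mark the endpoint by a power of $w$. Then

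$$Q_1=C_1=w+w^{-1},\quad C_2=0,\quad Q_3=3(w+w^{-1}),\quad C_3=-(w^3+w^{-3}).$$

Cutting $M_4=C_1Q_3+C_3Q_1$ gives $Q_4=2w^2+6+2w^{-2}$. These are the ten paths of length four with range at most two.

The next theorem shows that a condition such as (2.2) cannot be dispensed with.

**Theorem 3.2** *Let $t_k=k/m$, and let $X$ interpolate the partial sums of independent observations with values in $\{-B,\dots,B\}$. Suppose that their probabilities and the thresholds are rational.*

**(a)** *Under (2.2), the acceptance probability can be computed exactly in time polynomial in $m$, $B$ and the length of the input. The same holds conditionally on $X(1)$.*

**(b)** *Without (2.2) this problem is #P-hard, even if $Z=|Z_0|$, $G$ takes values in $\{1,2\}$, and the observations are uniform on $\{-2,\dots,2\}$.*

**Some additional remarks.** In the white noise model let $t_k=k/m$ with $m=2^r$. By continuity and Lemma 2.2, the mass of $Q_{0m}$ for the threshold $\tilde g_\kappa$ decreases to $\mathbb P_f\{\widetilde T(X)\le\kappa\}$ as $r\to\infty$, for every $f$ and $\kappa\ge0$.

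Changing $X$ by at most $\eta$ in supremum norm changes $Z$ by at most $4\eta$, and $G\pm4\eta$ satisfies (2.2) whenever $G$ does. Hence rounding continuous observations to a lattice yields rigorous upper and lower bounds for level and power.

## 4 The distribution of the modulus of continuity

Now let $X=W$, and admit all subintervals of $[0,1]$. Let $G(s,t)=g(t-s)$ satisfy (2.2), with $g$ continuous on $]0,1]$. Define the alarm time

$$\sigma:=\inf\{t\in\,]0,1]:[0,t]\text{ contains a significant interval}\}\wedge1.$$

By continuity the test rejects if and only if $\sigma<1$. We assume that $\sigma>0$ almost surely. By Blumenthal's zero-one law this holds whenever the test accepts with positive probability.

All measures in this section are restricted to the half-space $\{t<1\}$ of values of $\xi$. Let

$$F(B):=\mathbb P\{\sigma<1,\ \xi(0,\sigma)\in B\},\qquad P(B):=\int_0^1\mathbb P\{\xi(0,t)\in B\}\,dt.$$

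The total mass of $F$ is the rejection probability, while $P$ is an explicit Gaussian kernel. Let $\Gamma$ be the closure of the set $\{0<t<1,\ Z>g(t)\}$ of significant values, and let $\Omega:=\{t<1\}\setminus\Gamma$. Note that $\Omega$ includes all points with $t<0$. Finally put

$$\mathcal H:=\begin{cases}\partial_t-\frac12\partial_x^2&\text{if }Z=Z_0\text{ or }Z=|Z_0|,\\[2pt] \partial_t+x\partial_z-\frac12\partial_x^2&\text{if }Z=Z_1.\end{cases}$$

**Theorem 4.1** *The measure $F$ satisfies*

$$F*P=P\quad\text{on }\Gamma,\tag{4.1}$$

*and, in the sense of distributions,*

$$\mathcal H\Big(\sum_{k\ge1}F^{*k}\Big)=0\quad\text{in }\Omega.\tag{4.2}$$

Equation (4.1) is the first passage equation of Fortet (1943). In the classical setting the unknown measure lives on the boundary. Here $F$ is spread over $\Omega$, and (4.2) supplies the missing information. It says that if the test is restarted after each alarm, then the renewal measure of the alarm points solves a linear equation in which $g$ enters only through the domain.

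**Theorem 4.2** *Let $Z=Z_0$ or $Z=|Z_0|$, and suppose in addition that $g$ is positive and Lipschitz continuous on $[0,1]$. Then $F$ is concentrated on $\Omega\cap\{t>0\}$, and it is the only finite measure on this set satisfying (4.1) and (4.2).*

**Corollary 4.3** *Let $Z=|Z_0|$ and $R\ge4$. For $\eta>0$ let $F_\eta$ be the unique solution of (4.1, 4.2) for $g(t)=g_R((t+\eta)\wedge1)$. Then*

$$F_\eta(\mathbf R^2)\ \uparrow\ \mathbb P\{S(W)>R\}\quad\text{as }\eta\downarrow0.$$

*With $\kappa t^\beta$ in place of $g_R(t)$, where $\kappa>0$ and $0<\beta<1/2$, the limit is the probability that the $\beta$-Hölder seminorm of $W$ exceeds $\kappa$.*

**Remark.** Theorem 4.1 applies to $g_R$ itself when $R>5$, but the equations then have further solutions. Indeed, let an independent exponential clock of rate $c$ raise alarms as well. This preserves (4.1). It multiplies the left side of (4.2) by $e^{-ct}$ and adds a point mass $c$ at the origin, which belongs to $\Gamma$ if $g(0+)=0$. The limit in Corollary 4.3 selects the correct value.

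## 5 Some further developments

### 5.1 Other models

*Poisson counts.* Let $t_k$ be the cumulative proportions of the baseline intensity, and let $N$ be the total count. The temporal likelihood ratio scan of Kulldorff (1997), taken over all intervals, compares $Z_0$ with

$$g(x)=N\max\{v\in[x,1]:\mathrm{KL}(v,x)\le\kappa\},$$

where KL is the Bernoulli divergence. Since KL is jointly convex, $g$ is concave. It is non-decreasing because it is maximal at $1$. Hence the exact conditional acceptance probability is $Q_{0m}\{x=N\}/\mathbb P\{X(1)=N\}$.

*Unknown baseline.* For Gaussian observations with unknown constant mean and known variance, the likelihood ratio scan uses $|Z_0|$ and $g(x)=\kappa(x(1-x))^{1/2}$, conditionally on $X(1)=0$. Lemma 2.2 (a) applies. Identities (6.2) and (6.3) below hold for each path, so they may be integrated conditionally. The acceptance probability is therefore the continuous density of $M_{0m}$ at $x=0$, divided by that of $X(1)$.

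*Densities.* The local statistics of Dümbgen and Walther (2008) are the values of $-Z_1$ between order statistics, for the polygon through the points $(X_{(i)},i)$. They are scale invariant, so under uniformity the spacings may be taken independent and exponential. The first coordinate of $\xi$ is now random, which does not affect the proof of Theorem 3.1. Thus the recursion applies to either one-sided test, whenever the threshold is concave and non-decreasing in $j-i$.

### 5.2 Other test signals

We have no corresponding result for the triangular kernel, which Dümbgen and Spokoiny use against Lipschitz alternatives, or for tests of convexity. For $Z_1$ we prove the equations (4.1, 4.2) but not uniqueness of their solution. In that case the law of $\widetilde T(W)$ is determined by the limit described in Section 3.

## 6 Proofs

**Proof of Lemma 2.1.** We have

$$Z_0(a,c)+Z_0(b,d)=Z_0(a,d)+Z_0(b,c),\qquad Z_0(a,c)-Z_0(b,d)=Z_0(a,b)-Z_0(c,d).$$

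The first identity settles $Z_0$. Both together settle $|Z_0|$, because $|x|+|y|=|x+y|\vee|x-y|$. For $Z_1$ put

$$\lambda:=\frac{(c-b)(d-a)}{(c-a)(d-b)},\qquad\text{so that}\qquad1-\lambda=\frac{(b-a)(d-c)}{(c-a)(d-b)}.$$

Then $0<\lambda<1$, and it suffices to show that

$$Z_1(a,c)+Z_1(b,d)=\lambda\big(Z_1(a,d)+Z_1(b,c)\big)+(1-\lambda)\big(Z_1(a,b)+Z_1(c,d)\big).$$

Each of $X(a),X(b),X(c),X(d)$ has coefficient $-1$ on both sides. The coefficients of $2\int_a^bX$, $2\int_b^cX$ and $2\int_c^dX$ agree because

$$\frac1{c-a}=\frac\lambda{d-a}+\frac{1-\lambda}{b-a},\qquad \frac1{c-a}+\frac1{d-b}=\frac\lambda{d-a}+\frac\lambda{c-b},\qquad\frac1{d-b}=\frac\lambda{d-a}+\frac{1-\lambda}{d-c}.\qquad\Box$$

**Proof of Lemma 2.2.** (a) Let $x=b-a$, $y=c-b$ and $z=d-c$. Concavity gives $g(x+y)+g(y+z)\ge g(x+y+z)+g(y)$. Since $g'$ is non-increasing and $x+y+z\le1$,

$$\begin{aligned}g(x+y)+g(y+z)-g(x)-g(z)&=\int_0^y\big(g'(x+v)+g'(y+z-v)\big)\,dv\\&\ge\int_0^y\big(g'(x+v)+g'(1-x-v)\big)\,dv\ \ge\ 0.\end{aligned}$$

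(b) With $u=\log(1/x)$,

$$(g_R^2)'(x)=2u-2+R\big(\log(e+u)-1/(e+u)\big).$$

This is increasing in $u$, and positive at $u=0$ if $R\ge4$. Hence $g_R^2$ is concave and increasing, and so is $g_R$.

For $\tilde g_\kappa$ we treat the two summands separately. For a concave $g$ it suffices to check that $g'(1/2)+g'(1)\ge0$. The function $a(h):=(h\log(1/h))^{1/2}$ is concave, and $a(1/4)=a(1/2)$. Therefore

$$a'(1/4)+a'(1/2)=\frac{\log8-2}{2a(1/2)}>0.$$

Next write $b(h):=h^{1/2}D(h)=h^{1/2}\Delta(u)$, where $u=\log(1/h)\ge\log2$ and $\Delta(u):=(1+u)^{-1/2}\log(e+u)$. Then

$$b'=h^{-1/2}(\Delta/2-\Delta'),\qquad b''=h^{-3/2}(\Delta''-\Delta/4).$$

Since $\Delta'/\Delta\le1/e$, the function $b$ is increasing. Moreover

$$\frac{\Delta''}{\Delta}\le\frac3{4(1+u)^2}-\frac1{(1+u)(e+u)\log(e+u)}.$$

This is at most $3/16$ for $u\ge1$, and at most $27/100-1/16$ for $\log2\le u\le1$. Both bounds are less than $1/4$, so $b$ is concave. $\Box$

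For the proof of Theorem 3.1 we identify $t_i$ with $i$ and put $E:=Z-G$. By (2.1) and (2.2),

$$E(a,c)+E(b,d)\le\max\big\{E(a,d)+E(b,c),\ E(a,b)+E(c,d)\big\}\tag{6.1}$$

for $a<b<c<d$. Call a significant interval *minimal* if none of its proper subintervals is significant. The following maximum principle is the key step.

**Lemma 6.1** *Suppose that $j-i\ge2$ and $[i,j]$ is not significant. Then some $c\in\{i+1,\dots,j-1\}$ lies in the interior of no minimal significant subinterval of $[i,j]$.*

**Proof of Lemma 6.1.** If no interval $[i,k]$ with $k\le j$ is significant, take $c=i+1$. Otherwise let $c$ maximize $E(i,\cdot)$ over $\{i+1,\dots,j\}$. Then $E(i,c)>0$, whence $c<j$.

Suppose that $[b,d]\subset[i,j]$ is minimal significant with $b<c<d$. Then $b>i$, since otherwise $[i,c]$ would be a significant proper subinterval of $[b,d]$. By minimality, $E(b,c)\le0$ and $E(c,d)\le0$, while $E(b,d)>0$. Now (6.1) with $a=i$ gives

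$$E(i,c)<\max\{E(i,d),E(i,b)\},$$

contradicting the choice of $c$. $\Box$

**Proof of Theorem 3.1.** Let $\chi_{ij}$ be the indicator that no subinterval of $[i,j]$ is significant. For $V=\{k_1<\dots<k_r\}\subset\{i+1,\dots,j-1\}$ define

$$\chi_{ij}(V):=\chi_{ik_1}\chi_{k_1k_2}\cdots\chi_{k_rj},\qquad\gamma_{ij}:=\sum_V(-1)^{\#V}\chi_{ij}(V),$$

where $\chi_{ij}(\emptyset)=\chi_{ij}$. Grouping the nonempty sets $V$ by their largest element shows that

$$\chi_{ij}=\gamma_{ij}+\sum_{i<k<j}\gamma_{ik}\,\chi_{kj}.\tag{6.2}$$

We have $\chi_{ij}(V)=1$ if and only if $V$ meets the interior of every minimal significant subinterval of $[i,j]$. In the situation of Lemma 6.1, adding $c$ to $V$ or removing it therefore leaves $\chi_{ij}(V)$ unchanged, while it reverses the sign $(-1)^{\#V}$. Consequently

$$\gamma_{ij}=0\quad\text{if }j-i\ge2\text{ and }\xi_{ij}\in A_{ij}.\tag{6.3}$$

Define $C_{ij}(B):=\mathbb E\,\gamma_{ij}1\{\xi_{ij}\in B\}$. For $j=i+1$ the assertion is immediate. For $i<k<j$ the pairs $(\gamma_{ik},\xi_{ik})$ and $(\chi_{kj},\xi_{kj})$ are independent, and $\xi_{ij}=\xi_{ik}\circ\xi_{kj}$. Thus (6.2) yields

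$$Q_{ij}=C_{ij}+M_{ij}.$$

The measure $Q_{ij}$ is concentrated on $A_{ij}$. By (6.3), $C_{ij}$ is concentrated on its complement. This proves (3.1). $\Box$

**Proof of Theorem 3.2.** (a) The second coordinate of $\xi_{ij}$ takes $O(mB)$ values and the third takes $O(m^2B)$ values. Hence (3.1) requires polynomially many arithmetic operations and comparisons. If $q$ is a common denominator of the given probabilities, all weights are integer multiples of $q^{-m}$. They are bounded in absolute value by $m2^m$, because $|\gamma_{ij}|\le2^m$. So their bit lengths are polynomial. Conditional probabilities can be read off from $Q_{0m}$ and $\mu_1*\dots*\mu_m$.

(b) Take any graph on $\{1,\dots,m\}$. Put $G(t_i,t_j)=1$ if $i=0$ or $\{i,j\}$ is an edge, and $G(t_i,t_j)=2$ otherwise. Then $5^m$ times the acceptance probability is the number of $x\in\{-1,0,1\}^m$ with $|x_i-x_j|\le1$ along all edges. These vectors are the homomorphisms into the path on three vertices with all loops.

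By Dyer and Greenhill (2000, Theorem 1.1), counting homomorphisms into a fixed connected graph is #P-complete unless that graph is a single vertex, a complete graph with all loops, or a complete bipartite graph without loops. None of these exceptions applies. $\Box$

**Proof of Theorem 4.1.** By the strong Markov property,

$$(F*P)(B)=\int_0^1\mathbb P\{\sigma\le t,\ \xi(0,t)\in B\}\,dt.$$

If $[0,t]$ is significant, then $\sigma\le t$. Since $\Gamma$ differs from the set of significant values by a $P$-null set, (4.1) follows.

For (4.2) we use the grid $t_k=k/m$ with $m=2^r$. Let $\sigma_m$ and $F_m$ be defined like $\sigma$ and $F$, but with grid intervals only. Write $\delta$ for the unit mass at the origin, $\mu:=\mu_1$, and

$$Q:=\delta+\sum_{k\ge1}Q_{0k},\qquad C:=\sum_{k\ge1}C_{0k},\qquad U_m:=\sum_{k\ge1}F_m^{*k},\qquad U:=\sum_{k\ge1}F^{*k}.$$

On $\{t<1\}$, Theorem 3.1 says that $(\delta-C)*Q=\delta$. One further step of an accepted path either is accepted or raises the first alarm. Hence $Q*\mu=Q-\delta+F_m$, that is, $Q*(\delta-\mu)=\delta-F_m$. Convolving this identity with $\delta-C$ from the left and with $\delta+U_m$ from the right gives

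$$(\delta-\mu)*U_m=\mu-C.$$

By Theorem 3.1 the right side is concentrated on $\Gamma$. Thus, for smooth $\zeta$ with compact support in $\Omega$,

$$\int m\big(\mathbb E\,\zeta(\xi(0,1/m)\circ v)-\zeta(v)\big)\,U_m(dv)=0.\tag{6.4}$$

For $v=(t,x,z)$ we have

$$\xi(0,1/m)\circ v=\big(t+1/m,\ x+W(1/m),\ z+x/m+I_m\big),$$

where $I_m$ is centered Gaussian with variance $m^{-3}/3$. The integrand in (6.4) converges uniformly to $(\partial_t+x\partial_z+\frac12\partial_x^2)\zeta$. This follows from Taylor's formula for bounded $x$ and from Gaussian tail bounds for large $|x|$. The term $x\partial_z$ is absent if the third coordinate is dropped.

Significance is an open condition on the endpoints, so $\sigma_m\downarrow\sigma$. Hence $F_m\to F$ weakly, and $F_m^{*k}\to F^{*k}$ vaguely on $\{t<1\}$ for each $k$. Moreover

$$F_m^{*k}\{t<1\}\le e\,(\mathbb E\,e^{-\sigma})^k,\qquad \mathbb E\,e^{-\sigma}<1.$$

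So the measures $U_m$ have bounded mass and converge vaguely to $U$ on $\{t<1\}$. Letting $m\to\infty$ in (6.4) proves (4.2). $\Box$

We turn to uniqueness. From now on $\mathcal H$ is the heat operator, and

$$p(t,x):=1\{t>0\}(2\pi t)^{-1/2}e^{-x^2/(2t)}$$

is the density of $P$. In the next two lemmas all functions are defined for $t<t_0+\epsilon$, vanish for $t<t_0$, and belong to $L^{4/3}$, whose norm is denoted by $\|\cdot\|$. We use the standard fact that such a function vanishes if it solves the heat equation on the whole half-plane $\{t<t_0+\epsilon\}$. Young's inequality gives

$$\|p*w\|\le\epsilon\|w\|,\qquad\|\partial_xp*w\|\le2\epsilon^{1/2}\|w\|.\tag{6.5}$$

The letter $K$ denotes constants whose value may change.

**Lemma 6.2** *Let $u(t,y)$ and $\phi(t,y)$ vanish for $y>0$. Suppose that $\mathcal Hu=0$ on $\{y<0\}$ and $p*\phi=0$ on $\{y>0\}$. Then $\|u\|\le K\|u-\phi\|$ with a universal constant $K$.*

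**Proof of Lemma 6.2.** For $y<0$ define

$$(\mathcal Tw)(t,y):=2\int\!\!\int_{y'<0}p_{yy}(t-s,y+y')\,w(s,y')\,dy'\,ds.$$

By scaling, $\int_0^\infty|p_{yy}(t,y)|\,dt=K/|y|$. Young's inequality in $t$ and Hilbert's inequality for the kernel $1/(|y|+|y'|)$ show that $\mathcal T$ is bounded on $L^{4/3}$. Since $p$ is even in $y$,

$$(\mathcal T\phi)(t,y)=2(p*\phi)_{yy}(t,-y)=0.$$

It remains to show that $\mathcal Tu=u$, for then $u=\mathcal T(u-\phi)$.

After a small translation and mollification we may assume that $u$ is smooth up to $y=0$. Its even extension $\bar u$ satisfies $\mathcal H\bar u=u_y(t,0-)\,\delta_0(y)$, whence

$$u(t,y)=\int p(t-s,y)\,u_y(s,0-)\,ds\qquad(y<0).$$

As $\mathcal T$ commutes with convolution in $t$, it suffices to check that $\mathcal Tp=p$ on $\{y<0\}$. There the Laplace transform of $p(\cdot,y)$ at $\theta^2/2$ is $\theta^{-1}e^{\theta y}$, and indeed

$$2\int_{-\infty}^0\theta e^{\theta(y+y')}\,\theta^{-1}e^{\theta y'}\,dy'=\theta^{-1}e^{\theta y}.\qquad\Box$$

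In the setting of Theorem 4.2 we put $g(t):=g(0)$ for $t<0$, and $g_*:=\min g>0$.

**Lemma 6.3** *There are constants $\epsilon_0,K>0$, depending only on $g$, with the following property. Let $0\le t_0<t_0+\epsilon<1$ and $\epsilon\le\epsilon_0$. Suppose that $u$, $\phi$ and $p*\phi$ vanish on $\Gamma$, and that $\mathcal Hu=0$ in $\Omega$. Then $\|\phi\|\le K\|u-\phi\|$.*

**Proof of Lemma 6.3.** If $Z=Z_0$, let $\omega\equiv1$. If $Z=|Z_0|$, let $\omega$ be a smooth function with values in $[0,1]$, equal to one for $x\ge0$ and to zero for $x\le-g_*/2$.

We flatten the upper boundary by writing $[w](t,y):=w(t,g(t)+y)$. This preserves norms. Since $g$ is Lipschitz, the chain rule

$$\mathcal H[w]=[\mathcal Hw]+\partial_y(g'[w])$$

is valid in the weak sense.

Let $v:=p*\phi$, and put

$$\phi^*:=\mathcal H[\omega v]=[\omega\phi]+\big[g'(\omega v)_x-\omega'v_x-\omega''v/2\big].$$

Both $\phi^*$ and $p*\phi^*=[\omega v]$ vanish for $y>0$. By (6.5),

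$$\|\phi^*-[\omega\phi]\|\le K\epsilon^{1/2}\|\phi\|.$$

On $\{y<0\}$ we have $\mathcal H[\omega u]=\partial_ya+b$, where $a:=[g'\omega u-\omega'u]$ and $b:=[\omega''u/2]$. Hence

$$u^*:=1\{y<0\}\big([\omega u]-p_y*a-p*b\big)$$

solves the heat equation on $\{y<0\}$. Again by (6.5), $\|u^*-[\omega u]\|\le K\epsilon^{1/2}\|u\|$.

Applying Lemma 6.2 to $u^*$ and $\phi^*$ yields

$$\|\omega u\|\le K\|u-\phi\|+K\epsilon^{1/2}(\|u\|+\|\phi\|).$$

If $Z=|Z_0|$, we add the same bound for $\omega(-x)$. In both cases we may thus replace $\|\omega u\|$ by $\|u\|$. Since $\|\phi\|\le\|u\|+\|u-\phi\|$, the term with $\epsilon^{1/2}$ can be absorbed for small $\epsilon$. $\Box$

**Proof of Theorem 4.2.** As $g_*>0$, we have $\sigma>0$. By continuity no subinterval of $[0,\sigma]$ is significant. If $W(\sigma)=g(\sigma)$, it follows that

$$W(s)\ge g(\sigma)-g(\sigma-s)\ge-Ks\quad\text{for all }0<s<\sigma.$$

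This has probability zero by the law of the iterated logarithm. The lower boundary, if present, is treated in the same way. Hence $F$ is concentrated on $\Omega\cap\{t>0\}$.

Now let $F$ be any finite measure on this set satisfying (4.1, 4.2), and let $U:=\sum_{k\ge1}F^{*k}$. This measure is finite on $\{t<1\}$, because $\int e^{-\theta t}dF<1$ for large $\theta$. We first show that $F$ and $U$ have densities in $L^{4/3}(\{t<t_1\})$ for every $t_1<1$.

By hypoellipticity, $U$ has in $\Omega$ a smooth, integrable density $u\ge0$ with $\mathcal Hu=0$. It vanishes for $t\le0$. For $-g_*<y<0$, the function $w(t,y):=u(t,g(t)+y)$ satisfies $w_t=w_{yy}/2+g'w_y$. Let $\zeta(t)\in[0,1]$ be smooth, equal to one for $t\le t_1$ and to zero near $t=1$. The functions

$$J:=\int\zeta w\,dt,\qquad J_1:=\int\zeta g'w\,dt,\qquad J_2:=\int\zeta'w\,dt$$

are integrable on $]-g_*,0[$, and $(J'/2+J_1)'=-J_2$. Thus $J'/2+J_1$ is bounded, $J'$ is integrable, and $J$ is bounded. The same argument applies at the lower boundary.

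Let $\varrho:=g(t)-x$ if $Z=Z_0$, and $\varrho:=g(t)-|x|$ if $Z=|Z_0|$. We have shown that for small $r>0$,

$$\int_{\{0<\varrho\le2r,\ t\le t_1\}}u\ \le\ Kr.\tag{6.6}$$

The interior estimate for the heat equation (Evans 2010, Section 2.3, Theorem 9) states that

$$u(t,x)\le Ks^{-3}\int_{[t-s^2,t]\times[x-s,x+s]}u$$

whenever this rectangle lies in $\Omega$. It shows that $u$ is bounded where $\varrho$ is bounded away from zero. With $s=r/8$ and (6.6), it gives $u\le Kr^{-2}$ on the layer $\{r/2\le\varrho\le r,\ t\le t_1\}$. The integral of $u^{4/3}$ over this layer is therefore at most $Kr\cdot r^{-2/3}=Kr^{1/3}$, which is summable over dyadic $r$. So $u\in L^{4/3}(\Omega\cap\{t<t_1\})$. The claim follows, since $F\le1_\Omega U$ and $U=F+U*F$.

Finally let $F$ and $F'$ be two solutions, with renewal measures $U$ and $U'$. We identify them with their densities and put $\phi:=F-F'$. Since $\delta+U$ is the convolution inverse of $\delta-F$,

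$$U-U'=\phi+N*\phi,\qquad N:=U+U'+U*U'.$$

Here $N$ is a finite measure on $\{0<t<1\}$. Suppose that $\phi=0$ for $t<t_0$, which is true for $t_0=0$. By (4.1, 4.2), Lemma 6.3 applies to $\phi$ and $1_\Omega(U-U')$. On $\{t<t_0+\epsilon\}$ it gives

$$\|\phi\|\le K\|N*\phi\|\le K\,N\{t\le\epsilon\}\,\|\phi\|.$$

For all sufficiently small $\epsilon$, independently of $t_0$, we have $K\,N\{t\le\epsilon\}<1$. Hence $\phi=0$ for $t<t_0+\epsilon$. Repeating this step gives $F=F'$. $\Box$

**Proof of Corollary 4.3.** In both cases the shifted thresholds are positive, concave, non-decreasing and Lipschitz continuous on $[0,1]$. By Lemma 2.2 (a) and Theorems 4.1 and 4.2, $F_\eta(\mathbf R^2)$ is the corresponding rejection probability. As $\eta\downarrow0$ the thresholds decrease pointwise to the unshifted one, so the rejection events increase to the event in question. $\Box$
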